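\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Lhat}{\widehat{L}}

\title{A One-Step Proof of the Anytime-Valid\\ PAC-Bayes-kl Certificate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Long certify adaptively tuned inference pipelines with a PAC-Bayes-kl
bound that is uniform over sample sizes and posteriors. Existing arguments
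control the statistic $Y_n=\exp\{n\kl(\bar X_n\Vert\mu)\}$ by estimating its
mean with Stirling's formula, or by dominating it with an auxiliary mixture or
betting process. We observe that $Y_n/(n+1)$ is itself a supermartingale. The
verification is a three-line calculation that uses $\kl\ge0$, the
arithmetic--geometric mean inequality, and the fact that one observation
increases a sum by at most one. The standard maximal inequality and change of
measure then give the full certificate, with the factor $2\sqrt n\,n(n+1)$ in
its logarithm reduced to $n+1$. The proof has no reduction to Bernoulli
variables, factorial estimate, mixture over alternatives, regret bound, or union
bound. An optional refinement recovers the known coin-betting constant, which is
at most $2\sqrt n$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

An engineer who tunes a language-model pipeline usually compares many
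configurations on one stream of labeled examples and stops when the results look
good. An error bound for the chosen configuration has to survive both decisions.
The main theorem of Li and Long \cite[Thm.~1]{lilong} supplies one. For losses
in $[0,1]$ and a prior $P$, it states that outside an event of probability at
most $\delta$,
\begin{equation}\label{eq:target}
\kl\bigl(\Lhat_n(Q)\Vert L(Q)\bigr)\le
\frac{\KL(Q\Vert P)+\log\bigl(2\sqrt n\,n(n+1)/\delta\bigr)}{n}
\qquad\text{for all }n\ge1,\ Q\ll P,
\end{equation}
where $\Lhat_n(Q)$ and $L(Q)$ are the empirical and true risks of the posterior
$Q$.

Uniformity in $Q$ comes from Jensen's inequality. The work lies in controlling,
for a single configuration with losses $X_1,X_2,\ldots$ of mean $\mu$, the
statistic
\[
Y_n=\exp\{n\kl(\bar X_n\Vert\mu)\}.
\]
Li and Long use Maurer's bound $\E Y_n\le2\sqrt n$ \cite{maurer} and a union
bound over $n$. The moment bound rests on a comparison with Bernoulli variables,
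Stirling's formula, a Riemann-sum estimate, and a numerical check for $n\le7$.
The coin-betting proof of Jang, Jun, Kuzborskij and Orabona \cite{jang} needs no
union bound and already gives a stronger inequality than \eqref{eq:target}, but
it relies on the regret bound of a portfolio algorithm. This suggests a
question: \emph{can $Y_n$ be controlled directly, with no estimate of a binomial
sum and no second process to compare it with?}

We show that it can, by comparing $Y_n$ with $Y_{n-1}$. The statistic is a
maximized likelihood ratio whose maximizer is the empirical mean. Before the
$n$th observation arrives, that maximizer is already known to lie in an interval
of length $1/n$. As a result, the conditional expectation of $Y_n$ exceeds
$Y_{n-1}$ by a factor of at most $1+1/n$, and these factors telescope to $n+1$.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
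\item \emph{A direct proof (Section~\ref{sec:main}):} a one-step inequality for
$Y_n$ that yields \eqref{eq:target} in full generality, with a smaller
logarithmic term. Appendices~\ref{app:lemma} and~\ref{app:main} contain the
entire argument.
\item \emph{The sharper constant by the same route (Section~\ref{sec:sharp}):} a
more careful estimate of the same step, which recovers the kl bound of
\cite{jang} and Maurer's moment bound for every $n\ge1$.
\end{enumerate}
What we contribute is the proof. Both resulting certificates also follow from
\cite{jang}, and the devices we use have antecedents in sequential prediction
(Section~\ref{sec:related}).

\section{Setup: recipes, posteriors, and bounded observations}\label{sec:setup}

We keep the part of the model in \cite{lilong} on which the theorem depends.

\begin{definition}[Recipes and observations]\label{def:data}
Let $\cA$ be a measurable space, whose elements are called \emph{recipes}. Let
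$R_1,R_2,\ldots$ be i.i.d.\ calibration rows, and put
$\cF_n=\sigma(R_1,\ldots,R_n)$, with $\cF_0$ trivial. Fix a jointly measurable
function $h(a,r)\in[0,1]$ and set
\[
X_i(a)=h(a,R_i),\qquad L(a)=\E X_1(a),\qquad
\Lhat_n(a)=\frac1n\sum_{i\le n}X_i(a).
\]
\end{definition}

A row may contain a labeled example together with random seeds for all recipes,
coupled in any way. The zero--one loss and the normalized cost of \cite{lilong}
are two choices of $h$, so one statement covers both.

\begin{definition}[Prior and posteriors]
The \emph{prior} is a fixed probability measure $P$ on $\cA$. A \emph{posterior}
is any probability measure $Q\ll P$. We write $L(Q)=\E_{a\sim Q}L(a)$ and
$\Lhat_n(Q)=\E_{a\sim Q}\Lhat_n(a)$.
\end{definition}

A random prior that is independent of the rows reduces to this case by
conditioning on it. The divergences are $\KL(Q\Vert P)=\E_Q\log(dQ/dP)$ and
\[
\kl(p\Vert q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad p,q\in[0,1].
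\]

\section{One supermartingale for all sample sizes and posteriors}\label{sec:main}

\begin{theorem}[Anytime-valid certificate]\label{thm:main}
For each $\delta\in(0,1)$ there is an event of probability at least $1-\delta$
on which
\begin{equation}\label{eq:main}
\kl\bigl(\Lhat_n(Q)\Vert L(Q)\bigr)\le
\frac{\KL(Q\Vert P)+\log\bigl((n+1)/\delta\bigr)}{n}
\qquad\text{for all }n\ge1,\ Q\ll P.
\end{equation}
In particular, \eqref{eq:target} holds on this event.
\end{theorem}

The last sentence follows from $2n\sqrt n\ge1$. Since the event does not depend
on $(n,Q)$, the bound may be evaluated at a sample size and a posterior that
were both chosen from the data. The proof is in Appendices~\ref{app:lemma}
and~\ref{app:main}.

\subsection{Why one observation costs a factor of $1+1/n$}\label{sec:why}

Fix a recipe with mean $\mu\in(0,1)$, write $S_n=X_1+\cdots+X_n$, and consider
\begin{equation}\label{eq:lr}
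\Lambda_n(\theta)=\Bigl(\frac\theta\mu\Bigr)^{S_n}
\Bigl(\frac{1-\theta}{1-\mu}\Bigr)^{n-S_n},\qquad\theta\in[0,1].
\end{equation}
The maximum of $\Lambda_n$ is $Y_n$, attained at $\theta=S_n/n$. The $n$th
observation multiplies $\Lambda_{n-1}(\theta)$ by at most
\[
\theta\cdot\frac{X_n}{\mu}+(1-\theta)\cdot\frac{1-X_n}{1-\mu}.
\]
For fixed $\theta$ this is an average of two variables with conditional mean
one. For $\theta=S_n/n$ the weights depend on $X_n$, so we replace each weight
by the largest value it can take given the past. The new weights are
$(S_{n-1}+1)/n$ and $(n-S_{n-1})/n$, and their sum is $1+1/n$ whatever the data.
This gives Lemma~\ref{lem:step}:
\[
\E[Y_n\mid\cF_{n-1}]\le\frac{n+1}{n}\,Y_{n-1}.
\]

\begin{quote}
\textbf{Takeaway.} The usual check that $\Lambda_n(\theta)$ is a supermartingale
still works when $\theta$ is refitted after every observation. Refitting costs a
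factor of at most $(n+1)/n$ at step $n$, and hence at most $n+1$ in total.
\end{quote}

\subsection{Recovering the square-root constant}\label{sec:sharp}

Theorem~\ref{thm:main} does not depend on this subsection, which shows that
working with $Y_n$ directly also reaches the constant obtained by coin betting.
Put $\kappa_0=1$ and
\[
\kappa_n=\prod_{k=1}^n\frac{2k}{2k-1}
=\frac{\sqrt\pi\,\Gamma(n+1)}{\Gamma(n+\frac12)}.
\]

\begin{proposition}[Sharper normalization]\label{prop:sharp}
For each recipe, $Y_n/\kappa_n$ is a supermartingale starting at $1$, and
$\kappa_n\le2\sqrt n$ for $n\ge1$. Consequently $\E Y_n\le2\sqrt n$ for all
$n\ge1$, and Theorem~\ref{thm:main} holds with $\kappa_n$ in place of $n+1$.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The resulting certificate is the kl
bound of \cite[Sec.~5]{jang}.

\section{Related work}\label{sec:related}

\begin{table}[ht]
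\centering\small
\caption{\textbf{Routes to \eqref{eq:target}.} Every route finishes with
Markov's or Ville's inequality and the same change of measure. The middle column
lists what it needs before that point.}\label{tab:routes}
\smallskip
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
\textbf{route} & \textbf{control of $Y_n$} & \textbf{factor}\\
\midrule
moment bound \cite{lilong,maurer} & Bernoulli comparison; Stirling's formula; a
Riemann sum; seven numerical cases; allocation of $\delta$ over $n$ &
$2\sqrt n\,n(n+1)$\\[3pt]
coin betting \cite{jang,orabona} & a wealth martingale; a portfolio regret
bound; comparison of the optimal wealth with $Y_n$ & $\kappa_n$\\[3pt]
uniform mixture (see text) & one-step inequality for $\Lambda_n(\theta)$;
integration over $\theta$; comparison of the integral with $Y_n$ & $n+1$\\[3pt]
Theorem~\ref{thm:main} & one-step inequality for $Y_n$ & $n+1$\\
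\bottomrule
\end{tabularx}
\end{table}

\paragraph{Fixed-sample bounds and unions over time.}
The PAC-Bayes change of measure and its kl form go back to McAllester
\cite{mcallester}, Langford and Seeger \cite{langford,seeger}, and Maurer
\cite{maurer}. Step~3 of our proof is that standard argument, unchanged. The
bound $\E Y_n\le n+1$ is also classical. It is usually proved by a Bernoulli
comparison and the method of types, and it gives \eqref{eq:main} for one fixed
$n$; see Seldin et al.\ \cite{seldin}. Substituting it into the union-bound
proof does not give \eqref{eq:target}, because the failure bounds then sum to
$\frac\delta2\sum_n n^{-3/2}\approx1.31\,\delta$. Chugg, Wang and Ramdas
\cite{chugg} obtain time-uniform kl bounds from the moment bound by reverse
submartingales and stitching. They also set out the general scheme followed in
Appendix~\ref{app:main}: average a supermartingale over the prior, apply Ville's
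inequality \cite{ville}, and change measure.

\paragraph{Mixtures and betting.}
The closest earlier result is that of Jang et al.\ \cite{jang}, which builds on
Orabona and Jun \cite{orabona} and on universal portfolios \cite{coverord}. It
controls the optimal betting wealth, a statistic at least as large as $Y_n$.
Clerico et al.\ \cite{clerico} develop such conversions from regret bounds to
confidence sets more generally. The shortest proof of \eqref{eq:target} that we
can assemble from earlier ideas uses Robbins's method of mixtures \cite{robbins}
with uniform weights, as Jonsson et al.\ \cite{jonsson} do for categorical data.
One checks that each $\Lambda_n(\theta)$ is a supermartingale, integrates over
$\theta$, and proves $\int_0^1\Lambda_n(\theta)\,d\theta\ge Y_n/(n+1)$. The last
step must allow non-integer $S_n$, for example through the shrinking argument of
Blum and Kalai \cite{blum}. Our proof performs only the first of these three
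steps, at $\theta=S_n/n$, and replaces the other two by the inequality
$S_{n-1}\le S_n\le S_{n-1}+1$ (Table~\ref{tab:routes}).

\paragraph{Sequential prediction.}
The ingredients of Lemma~\ref{lem:step} are old. Evaluating the previous
objective at the new maximizer is the ``be the leader'' step of online learning
\cite{kalai}, and linearizing in a bounded observation is Hoeffding's device
\cite{hoeffding}. Including the current outcome in the maximum likelihood fit
and then normalizing is the idea of last-step minimax prediction, due to
Takimoto and Warmuth \cite{takimoto} and studied further by Kot{\l}owski and
Gr\"unwald \cite{kotlowski}. After normalization, our two weights are the
forecasts of Laplace's rule of succession, so \eqref{eq:chain} is a one-step
form of that rule's $\log(n+1)$ regret bound. For integer counts, estimates like
the one in Appendix~\ref{app:sharp} appear in \cite{takimoto} and in the
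inductive analysis of the Krichevsky--Trofimov estimator by Willems, Shtarkov
and Tjalkens \cite{willems}. We read these one-step estimates as supermartingale
inequalities for $Y_n$ itself, valid for all $[0,1]$-valued data. We are not
aware of an earlier proof of a PAC-Bayes-kl bound along these lines.

\section{Discussion}

The certificate follows from the stability of the empirical mean under one new
observation. Independence enters only through
$\E[X_n(a)\mid\cF_{n-1}]=L(a)$, so the proof, like other forward-martingale
proofs, also applies to dependent data with constant conditional means.

The same reliance on the empirical mean limits the method. The optimal betting
fraction for non-binary data is in general a different statistic, and our
argument does not give the variance-adaptive bounds of \cite{jang}. Those bounds
are not needed for \eqref{eq:target}.

\appendix

\section{Map of results and conventions}\label{app:map}

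Appendix~\ref{app:lemma} proves the one-step inequality, and
Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} from it.
Appendix~\ref{app:sharp} contains the optional refinement. The proof of
Theorem~\ref{thm:main} takes for granted only the following facts:
\begin{itemize}[nosep]
\item Tonelli's theorem and Jensen's inequality;
\item the weighted AM--GM inequality $u^xv^{1-x}\le xu+(1-x)v$, for $u,v\ge0$
and $x\in[0,1]$;
\item nonnegativity and joint convexity of $\kl$ \cite[Secs.~2.6--2.7]{cover}.
\end{itemize}
We use natural logarithms and the conventions $0^0=1$, $0\log(0/q)=0$ for
$q\ge0$, and $p\log(p/0)=\infty$ for $p>0$.

\section{The one-step inequality}\label{app:lemma}

\begin{lemma}[$Y_n/(n+1)$ is a supermartingale]\label{lem:step}
Let $X_1,X_2,\ldots\in[0,1]$ be adapted to $(\cF_n)$, with
$\E[X_n\mid\cF_{n-1}]=\mu$ for a constant $\mu$. Put $S_n=\sum_{i\le n}X_i$,
$Y_0=1$, and $Y_n=\exp\{n\kl(S_n/n\Vert\mu)\}$. Then for every $n\ge1$,
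\[
\E[Y_n\mid\cF_{n-1}]\le\frac{n+1}{n}\,Y_{n-1}.
\]
\end{lemma}

\begin{proof}
If $\mu\in\{0,1\}$, then almost surely $X_n=\mu$ and $Y_n=1$ for all $n$. So let
$0<\mu<1$, and take $\Lambda_n$ from \eqref{eq:lr}. We have
$\Lambda_0\equiv Y_0$, and for $n\ge1$,
\[
\Lambda_n(\theta)=Y_n\,e^{-n\kl(S_n/n\Vert\theta)}\le Y_n,
\]
with equality at $\theta=S_n/n$. Hence, writing $p=S_n/n$,
\begin{equation}\label{eq:chain}
\begin{aligned}
Y_n&=\Lambda_{n-1}(p)\,\Bigl(\frac p\mu\Bigr)^{X_n}
      \Bigl(\frac{1-p}{1-\mu}\Bigr)^{1-X_n}\\
&\le Y_{n-1}\Bigl[p\cdot\frac{X_n}{\mu}+(1-p)\cdot\frac{1-X_n}{1-\mu}\Bigr]\\
&\le Y_{n-1}\Bigl[\frac{S_{n-1}+1}{n}\cdot\frac{X_n}{\mu}
      +\frac{n-S_{n-1}}{n}\cdot\frac{1-X_n}{1-\mu}\Bigr].
\end{aligned}
\end{equation}
The second line uses $\Lambda_{n-1}\le Y_{n-1}$ and AM--GM, and the third uses
$S_{n-1}\le S_n\le S_{n-1}+1$. Given $\cF_{n-1}$, both $X_n/\mu$ and
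$(1-X_n)/(1-\mu)$ have mean one, so the last bracket has conditional mean
$(n+1)/n$.
\end{proof}

\section{The certificate (Theorem~\ref{thm:main})}\label{app:main}

\begin{proof}
\emph{Step 1: Average over the prior.} Let $Y_n(a)$ be the process of
Lemma~\ref{lem:step} for the observations $X_i(a)$, with $\mu=L(a)$. It takes
values in $[1,\infty]$ and is jointly measurable in $(a,R_1,\ldots,R_n)$. Set
\[
M_n=\frac{\E_{a\sim P}Y_n(a)}{n+1},\qquad\text{so that }M_0=1.
\]
By Tonelli's theorem and the lemma, $\E[M_n\one_B]\le\E[M_{n-1}\one_B]$ for
every $B\in\cF_{n-1}$. In particular, each $M_n$ is integrable.

\smallskip
\emph{Step 2: All sample sizes (Ville's argument).} Let $\tau$ be the first $n$
with $M_n>1/\delta$, or $\infty$ if there is none. Since
$\{\tau\ge n\}\in\cF_{n-1}$, for every $N$ we have
\[
\frac{\P\{\tau\le N\}}{\delta}\le\E M_{\tau\wedge N}
=1+\sum_{n=1}^N\E\bigl[(M_n-M_{n-1})\one_{\{\tau\ge n\}}\bigr]\le1.
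\]
Thus $\P\{\tau=\infty\}\ge1-\delta$.

\smallskip
\emph{Step 3: All posteriors.} Fix an outcome with $\tau=\infty$, an integer
$n\ge1$, and a posterior $Q$ with density $w=dQ/dP$. We may assume
$\KL(Q\Vert P)=\E_Q\log w<\infty$. Jensen's inequality, applied first to $\kl$
and then to $\log$, gives
\[
n\kl\bigl(\Lhat_n(Q)\Vert L(Q)\bigr)-\KL(Q\Vert P)
\le\E_Q\log\frac{Y_n}{w}
\le\log\E_Q\frac{Y_n}{w}
\le\log\E_PY_n
\le\log\frac{n+1}{\delta}.\qedhere
\]
\end{proof}

\section{The sharper normalization (Proposition~\ref{prop:sharp})}\label{app:sharp}

\begin{proof}
In the setting of Lemma~\ref{lem:step}, we show that for $n\ge0$,
\begin{equation}\label{eq:sharp}
\E[Y_{n+1}\mid\cF_n]\le\frac{n+1}{n+\frac12}\,Y_n
=\frac{\kappa_{n+1}}{\kappa_n}\,Y_n.
\end{equation}
As before, we may assume $0<\mu<1$.

\smallskip
\emph{Step 1: Evaluate the two endpoints.} Write $s=S_n\in[0,n]$ and
$r(t)=(t+1)^{t+1}/t^t$ for $t\ge0$. The formula
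\[
Y_n=\frac{s^s(n-s)^{n-s}}{n^n\mu^s(1-\mu)^{n-s}}
\]
and its analogue at $n+1$ show that $Y_{n+1}/Y_n$ equals $r(s)/(\mu\,r(n))$ when
$X_{n+1}=1$, and equals $r(n-s)/((1-\mu)\,r(n))$ when $X_{n+1}=0$. For fixed
$s$, $Y_{n+1}$ is a convex function of $X_{n+1}\in[0,1]$, so it lies below its
chord. Taking conditional expectations,
\[
\E[Y_{n+1}\mid\cF_n]\le Y_n\,\frac{r(s)+r(n-s)}{r(n)}.
\]

\emph{Step 2: Compare $r$ with a linear function.} We have
$\log r(t)=1+\int_t^{t+1}\log u\,du$. Pairing the points $u=t+\frac12\pm v$
gives
\[
\log\frac{r(t)}{t+\frac12}
=1+\int_0^{1/2}\log\Bigl(1-\frac{v^2}{(t+\frac12)^2}\Bigr)\,dv,
\]
which increases with $t$. Therefore $r(t)/r(n)\le(t+\frac12)/(n+\frac12)$ for
$0\le t\le n$. Adding the cases $t=s$ and $t=n-s$ proves \eqref{eq:sharp}.

\smallskip
\emph{Step 3: Consequences.} By \eqref{eq:sharp}, $Y_n/\kappa_n$ is a
supermartingale starting at $1$. Hence $\E Y_n\le\kappa_n$, and
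Appendix~\ref{app:main} applies with $\kappa_n$ in place of $n+1$. Finally,
$\kappa_1=2$, and $n+\frac12\ge\sqrt{n(n+1)}$ gives
$\kappa_{n+1}/\kappa_n\le\sqrt{(n+1)/n}$ for $n\ge1$. Thus
$\kappa_n\le2\sqrt n$.
\end{proof}

\end{document}
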